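# Noise determines the dynamics and dimension of optimal linear recurrent networks under an activity cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural circuit can overcome intrinsic noise by using larger signals, but large signals cost energy. Which representation results from this trade-off? We study the question for linear recurrent neural networks (RNNs) with additive noise and a quadratic activity cost, with all weights trainable and no ansatz. For linear-Gaussian estimation tasks and nondegenerate linear-quadratic control tasks, every critical point of the loss is a projected Kalman-type filter plus the score of the network's own activity distribution. For tasks that filter white noise, gradient flow from any stable initialization approaches a critical network along a sequence of times, once directions that become infinitely fast are discarded. When the noise is isotropic and the target filter is an integrable positive mixture of exponentials with bounded rates, we find the global optimum exactly. It is symmetric, unique up to an orthogonal change of basis, and given by a convex program. Lowering the noise produces a cascade of phase transitions, each adding exactly one time scale, at thresholds given by a max–min formula. Every other critical network has fewer neurons than the optimum. For a power-law mixture with memory $t^{-\alpha}$, $\alpha>1$, the optimal dimension grows as $\log^2(1/\mu)/(2\pi^2\alpha)$, where $\mu$ is the effective noise level. Finally, for filter tasks with isotropic noise and unrestricted width, non-normal connectivity lowers the optimal loss by at most a factor of $7.25$.

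## 1 Introduction

A noiseless linear RNN can implement a given computation in any basis of its state space. Intrinsic noise removes this freedom. Building on Bordelon et al. (2025), Vastola and Rajan (2026) examined the consequences for a network that learns a single leaky integrator. Within a rank-one ansatz, they found that weights align with the quietest direction and that strong noise makes the solution collapse. Their work raises a general question: for a task with many variables and time scales, what dynamics does noise select, and how many dimensions survive?

Several lines of work give partial answers. Krishna et al. (2024) argued that a trained noisy RNN should combine a state update with a score-based denoiser. They describe their derivation, which greedily optimizes an upper bound, as heuristic. Qian and Pehlevan (2026) bounded the trade-off between activity and noise sensitivity in a recall task, and observed numerically that the effective dimension of optimized networks depends on these costs. Tottori and Kobayashi (2024) found transitions between memoryless and memory-based estimation of a scalar. In signal processing, Mullis and Roberts (1976) found the least noisy realization of a *fixed* filter, and Liu et al. (1992) designed controllers with round-off noise, for which the usual separation principle fails.

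Here we optimize the filter, its realization and its dimension together. We keep the network model of Vastola and Rajan but penalize activity, as is common in task-trained RNNs (Sussillo et al., 2015), instead of read-in and readout weights. Some change is necessary, because under their penalty no critical point has more than one time scale (Section 2.3).

The main results are the following.

- For linear-Gaussian estimation and nondegenerate control tasks, **every critical network runs a projected model of the world plus a score term**. An optimum exists, occupies the quietest directions, and needs no more neurons than the world has variables (Theorem 1).
- For white-noise filter tasks, **gradient flow approaches a critical network from every stable initialization**, along a sequence of times and after discarding silent directions (Theorem 2).
- For isotropic noise and positive mixtures of leaky integrators, **the global optimum is exactly solvable and passes through a cascade of phase transitions**. We determine every threshold and show that all suboptimal critical networks have too few neurons (Theorems 3, 4 and 6).
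- For isotropic noise and any filter task, **normal networks of unrestricted width are within a universal constant of optimal** (Theorem 7).

## 2 Mathematical formulation

The network has state $r\in\mathbb R^N$, input $dx$ and output $y$:

$$dr=Ar\,dt+U\,dx+G\,d\eta,\qquad y=Vr. \tag{1}$$

Here $\eta$ is a standard Wiener process, and $A$ includes both the leak and the recurrent weights. The noise covariance $S=GG^T$ is positive definite, with eigenvalues $s_1\le\dots\le s_N$. For scalar input and output we write $U=u$ and $V=v^T$. A matrix or polynomial is *stable* if its eigenvalues or roots have negative real parts.

### 2.1 Objective function

Let $\Sigma$ be the stationary covariance of $r$. For $\lambda>0$, and for weights that make the dynamics stable, define

$$J=\text{stationary task error}+\frac\lambda2\operatorname{tr}\Sigma .$$

**State-space tasks.** A world with state $z\in\mathbb R^n$ produces the input and may respond to the output:

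$$dz=(Fz+By)\,dt+D\,d\xi+dw,\qquad dx=Hz\,dt+d\xi .$$

The Wiener processes $\xi,w,\eta$ are independent, and $\xi$ is standard. Let $\Omega$ be the covariance rate of $D\,d\xi+dw$. The task error is $\mathbb E\,\ell(z,y)$, in one of two settings.

- *Estimation:* $B=0$, $F$ is stable, and $\ell=\frac12|y-C_*z|^2$.
- *Control:* $\ell$ is a positive definite quadratic form, $(F,\Omega)$ is stabilizable, and some $N$-neuron network stabilizes the closed loop.

**Filter tasks.** The input is white noise, and the target output is its convolution with a matrix-valued filter $f_*\in L^1\cap L^2(0,\infty)$. The task error is half the mean squared error. Define the four *responses*

$$\Psi(t)=e^{At},\qquad \phi=\Psi U,\qquad \psi=V\Psi,\qquad f=V\Psi U .$$

With $\|\cdot\|$ the $L^2$ Frobenius norm, the Itô isometry gives

$$\boxed{\;2J=\|f-f_*\|^2+\|\psi G\|^2+\lambda\|\phi\|^2+\lambda\|\Psi G\|^2\;} \tag{2}$$

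If $f_*(t)=C_*e^{Ft}D$ with $F$ stable, this is the estimation task with $H=0$ and $w=0$.

**Subnetworks.** A *subnetwork* is a network on an $S$-invariant subspace $\mathcal V\subseteq\mathbb R^N$, with noise covariance $S|_{\mathcal V}$. We allow $\mathcal V=\{0\}$ and extend responses by zero on $\mathcal V^\perp$. Disconnecting the remaining directions and giving them a leak $\gamma$ adds only $O(1/\gamma)$ to $J$. The loss of a subnetwork is therefore a limit of losses of $N$-neuron networks.

### 2.2 Learning dynamics

The weights $\vartheta=(A,U,V)$ follow $d\vartheta/d\tau=-\nabla J$. A network or subnetwork is *critical* if the gradient with respect to its own weights vanishes. The empty network counts as critical.

The loss is affine in $S$. Write its $S$-dependent part as $\frac12\operatorname{tr}(QS)$, with $Q$ symmetric. Replacing the weights by $(XAX^{-1},XU,VX^{-1})$ has the same effect on $J$ as replacing $S$ by $X^{-1}SX^{-T}$ and the activity $|r|^2$ by $|Xr|^2$. Differentiating at $X=I$ gives

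$$(\nabla_AJ)A^T-A^T\nabla_AJ+(\nabla_UJ)U^T-V^T\nabla_VJ=\lambda\Sigma-QS. \tag{3}$$

### 2.3 Why activity is penalized

Suppose the activity cost in a scalar filter task is replaced by the penalty $\frac\kappa2(|u|^2+|v|^2)$ of Vastola and Rajan. Then $Q=\int\psi^T\psi$, and the same differentiation shows that critical points satisfy

$$QS=\kappa(uu^T-vv^T).$$

The right side is symmetric, so $Q$ and $S$ commute and $0\preceq QS\preceq\kappa uu^T$. Thus $Q$ has rank at most one. It follows that $v$ is zero or a left eigenvector of $A$, and $f$ is a single exponential, whatever the target and the width. That objective cannot have an optimum with several time scales.

## 3 Noise selects a world model plus a score

Let $\hat z=\mathbb E[z\mid r]=Lr$ be the best estimate of the world from the network's current state. Let $E$ be the covariance of $z-\hat z$, and put $K=D+EH^T$. Let $p_{\rm ss}=\mathcal N(0,\Sigma)$ be the stationary density of $r$.

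**Theorem 1.** *Consider a state-space task and any $S\succ0$.*

*(a) A critical network has at most $n$ neurons. For some matrix $T$ with $TL=I$, its dynamics are*

$$\boxed{\;dr=T\big[(F\hat z+By)\,dt+K(dx-H\hat z\,dt)\big]+S\,\nabla\log p_{\rm ss}(r)\,dt+G\,d\eta\;} \tag{4}$$

*Moreover, $\Sigma S=S\Sigma$. If the network has exactly $n$ neurons, then*

$$FE+EF^T+\Omega+LSL^T=KK^T .$$

*(b) The infimum of $J$ over $N$-neuron networks is attained by a critical subnetwork. It lives on the span of eigenvectors for $s_1,\dots,s_k$, for some $k\le\min(n,N)$.*

The proof is in Appendix A. The bracket in (4) is a Kalman-type update that uses the true world dynamics, and $T$ projects it into the network. When there are $n$ neurons, the gain is that of a Kalman filter which counts the decoded network noise $LSL^T$ as additional world noise.

The only correction to this update is the score, with coefficient exactly $S$. The form proposed by Krishna et al. (2024) is therefore exact in the linear-Gaussian setting, at every noise level and also in closed loop. The matrices in (4) depend on the network itself, so (4) is a self-consistency condition. Section 5 solves it for a class of tasks.

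## 4 Learning approaches a critical network

Gradient flow can be unbounded, because an unused direction saves energy by leaking ever faster. The next theorem shows that such directions can be discarded.

**Theorem 2.** *Consider a filter task, any $S\succ0$, and any stable initialization. Gradient flow exists and remains stable for all $\tau\ge0$. Along some sequence $\tau_j\to\infty$, the four responses converge in $L^2$ to those of a critical subnetwork. The loss $J(\tau)$ converges to the loss of that subnetwork.*

The proof is in Appendix B. If the target has a finite-dimensional realization, the limit has the form (4), and its principal axes can be chosen to be eigenvectors of $S$. Alignment with the noise therefore does not require small initial weights.

## 5 Multiscale integration is exactly solvable

From now on the noise is isotropic, $S=\sigma^2I$. Define the *effective noise level*

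$$\mu=\sigma\sqrt\lambda .$$

Rescaling $U$ and $V$ by reciprocal constants turns (2) into the same objective with $\lambda=\sigma^2=\mu$. This preserves $A$, $f$, loss values and criticality, so we use this normalization. A network is *optimal* if it minimizes $J$ over all widths $N\ge0$.

An *integration task* is a scalar filter task with

$$f_*(t)=\int e^{-ct}\,d\nu(c),$$

where $\nu$ is a nonzero positive measure on a bounded interval $(0,c_{\max}]$ and $\int c^{-1}d\nu<\infty$. Let $n\le\infty$ be the number of points in its support. Let $C$ be multiplication by $c$ on $L^2(\nu)$. For trace-class operators $Z\succeq0$ on $L^2(\nu)$, define the strictly convex function

$$\boxed{\;\mathcal F(Z)=\operatorname{tr}(CZ^2)-\langle 1,Z1\rangle+\mu\operatorname{tr}Z\;} \tag{5}$$

**Theorem 3.** *Consider an integration task and $\mu>0$.*

*(a) Every critical network has $A=A^T$ and $u=v$. If it has $k$ neurons, its filter is a sum of $k$ distinct decaying exponentials with positive weights.*

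*(b) $\mathcal F$ has a unique minimizer $Z$, whose rank $k(\mu)$ is finite. An optimal network exists, has $k(\mu)$ neurons, and is unique up to an orthogonal change of basis. If $(e_i)$ is an orthonormal basis of the range of $Z$, it is given by*

$$\Sigma_{ij}=\langle e_i,Ze_j\rangle,\qquad u_i=v_i=\langle e_i,1\rangle,\qquad A_{ij}=-\langle e_i,Ce_j\rangle-\mu(\Sigma^{-1})_{ij}. \tag{6}$$

*Its loss is $\frac12\|f_*\|^2+\mathcal F(Z)$.*

*(c) A critical network is optimal if and only if $f_*(0)-f(0)\le\mu$. Otherwise, adding one sufficiently fast neuron lowers its loss.*

The proof is in Appendix C. By part (c), the error at lag zero decides whether a critical network is globally optimal.

For the task $f_*=e^{-c_*t}$ of Vastola and Rajan, (5) gives $Z=(1-\mu)_+/(2c_*)$. If $\mu<1$, the best network of any width is a single neuron with

$$f(t)=\exp\Big(-c_*\frac{1+\mu}{1-\mu}\,t\Big),\qquad J=\frac{2\mu-\mu^2}{4c_*}.$$

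Its rate diverges as $\mu\uparrow1$, which resembles the frequency runaway they found with frozen read-in and readout weights. For richer tasks, this transition is the first of many.

## 6 A noise-induced cascade of phase transitions

Write $\|h\|_\infty=\sup_{\omega\in\mathbb R}|h(i\omega)|$. For $k\ge0$, define

$$\boxed{\;\mu_{k+1}=\sup_{\deg q=k}\ \ \inf_{\deg p\le k}\ \frac{\int|p/q|^2\,d\nu}{\|p/q\|_\infty^2}\;} \tag{7}$$

where $q$ ranges over real stable polynomials and $p$ over nonzero complex polynomials. Thus $\mu_1=f_*(0)$, and $\mu_j>0$ exactly when $j\le n$. Set $\mu_0=\infty$.

**Theorem 4.** *Consider an integration task.*

*(a) The positive thresholds decrease strictly, $\mu_1>\mu_2>\cdots$, and*

$$k(\mu)=k\quad\Longleftrightarrow\quad \mu_{k+1}\le\mu<\mu_k .$$

*(b) As $\mu$ increases to a threshold $\mu_k>0$ with $k\ge1$, the fastest decay rate of the optimal network diverges.*

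*(c) Every critical network that is not optimal has fewer than $k(\mu)$ neurons.*

The proof, in Appendix D, compares networks through the maximum modulus principle. As noise rises, time scales disappear one at a time and their number never recovers. If $\nu$ has infinite support, there are infinitely many transitions.

**Corollary 5.** *Consider an integration task with $N\ge k(\mu)\ge1$. The $N$-neuron loss has no suboptimal critical points. The infimum of the loss over $k(\mu)-1$ neurons is strictly above the optimal loss. If gradient flow ever falls below that infimum, its loss converges to the optimal loss.*

The thresholds are controlled by the simpler quantity

$$\beta_k=\inf_{\theta_1,\dots,\theta_k>0}\int\prod_{j=1}^k\Big(\frac{c-\theta_j}{c+\theta_j}\Big)^2d\nu(c).$$

**Theorem 6.** *For an integration task and $0\le k<n$,*

$$\frac{\beta_k}{k+1}\le\mu_{k+1}\le\beta_k .$$

*Suppose that $\nu$ lives on $(0,1]$ and has a density between two positive multiples of $c^{\alpha-1}$, where $\alpha>1$. Then $f_*(t)$ is of order $t^{-\alpha}$ for large $t$, and*

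$$\boxed{\;k(\mu)\sim\frac{\log^2(1/\mu)}{2\pi^2\alpha}\quad\text{as }\mu\to0\;}$$

The proof is in Appendix E. Even with unlimited neurons and a continuum of target time scales, the optimal network is low-dimensional.

## 7 Non-normality gains at most a constant factor

A general target may contain delays and oscillations, and need not be an integration task. Convexity survives up to a constant. Let $\mathcal H_f$ be the Hankel operator with kernel $f(t+t')$, and let $\|\cdot\|_1$ be the trace norm. Define

$$J_{\rm cvx}(\mu)=\inf_f\ \Big\{\tfrac12\|f-f_*\|^2+\mu\|\mathcal H_f\|_1\Big\},$$

where $f$ ranges over the vector space of filters of finite stable networks. Let $J_{\rm opt}(\mu)$ be the infimum of $J$ over all widths. Let $J_{\rm normal}(\mu)$ be the same infimum restricted to $AA^T=A^TA$.

**Theorem 7.** *For every filter task with isotropic noise, and any number of inputs and outputs,*

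$$J_{\rm cvx}(\mu)\le J_{\rm opt}(\mu)\le J_{\rm normal}(\mu)\le J_{\rm cvx}\big(3(1+\sqrt2)\mu\big)\le 7.25\,J_{\rm cvx}(\mu).$$

The proof is in Appendix F. When activity is free, non-normal amplification can increase Fisher memory by a factor that grows with network size (Ganguli et al., 2008). For the loss (2), which charges for that amplification, the advantage is bounded uniformly over tasks.

## 8 Discussion

Vastola and Rajan (2026) proposed that noise is a determinant of learned representations. With an activity cost, this holds in a strong form. Noise fixes the denoising term and the principal axes of every critical network for a state-space task. For multiscale integration with isotropic noise, it fixes the entire optimal network, including its size.

Several ingredients are classical. Oblique projections like $T$ appear in the optimal projection equations of Hyland and Bernstein (1984), which have no intrinsic noise or score term. Without noise, an integration task amounts to rational $L^2$ approximation of a Markov function. There, uniqueness of critical points is known at large degree under regularity conditions on the measure (Baratchart et al., 2001). Theorem 4 needs no such regularity, because it concerns the degree that the noise selects.

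Extremal Blaschke products such as those defining $\beta_k$ occur in the theory of widths (Fisher and Micchelli, 1980), and root-exponential estimates for them are standard (Andersson, 1980). The trace-norm lower bound in Theorem 7 follows the idea of Mullis and Roberts (1976). The upper bound combines Maurey's sampling argument (Pisier, 1981) with the atomic decomposition of Hankel operators (Peller, 1980; Coifman and Rochberg, 1980), which Shah et al. (2012) applied to system identification.

**Limitations and future work.** The networks are linear, and their weights carry no cost. The exact solution and the cascade require isotropic noise and a positive mixture of exponentials. Theorem 2 gives convergence of the responses only along a sequence of times. We have not proved that gradient flow from almost every initialization reaches the optimal loss. For integration tasks with $N\ge k(\mu)$, the only remaining way to fail is to silence too many directions, and the error at lag zero detects this. Whether such trajectories have measure zero remains open.

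## References

- J.-E. Andersson (1980). Optimal quadrature of $H^p$ functions. *Math. Z.* 172.
- L. Baratchart, H. Stahl, F. Wielonsky (2001). Asymptotic uniqueness of best rational approximants of given degree to Markov functions in $L^2$ of the circle. *Constr. Approx.* 17.
- B. Bordelon, J. Cotler, C. Pehlevan, J. A. Zavatone-Veth (2025). Dynamics of learning to integrate in linear recurrent neural networks. arXiv:2503.18754.
- R. R. Coifman, R. Rochberg (1980). Representation theorems for holomorphic and harmonic functions in $L^p$. *Astérisque* 77.
- S. D. Fisher, C. A. Micchelli (1980). The $n$-width of sets of analytic functions. *Duke Math. J.* 47.
- S. Ganguli, D. Huh, H. Sompolinsky (2008). Memory traces in dynamical systems. *PNAS* 105.
- D. C. Hyland, D. S. Bernstein (1984). The optimal projection equations for fixed-order dynamic compensation. *IEEE Trans. Automat. Control* 29.
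- N. H. Krishna, C. Bredenberg, D. Levenstein, B. A. Richards, G. Lajoie (2024). Sufficient conditions for offline reactivation in recurrent neural networks. *ICLR*; arXiv:2505.17003.
- K. Liu, R. E. Skelton, K. Grigoriadis (1992). Optimal controllers for finite wordlength implementation. *IEEE Trans. Automat. Control* 37.
- C. T. Mullis, R. A. Roberts (1976). Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Trans. Circuits Syst.* 23.
- V. V. Peller (1980). Hankel operators of class $\mathfrak S_p$ and their applications. *Mat. Sb.* 113.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
- W. Qian, C. Pehlevan (2026). Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697.
- P. Shah, B. N. Bhaskar, G. Tang, B. Recht (2012). Linear system identification via atomic norm regularization. *IEEE CDC*.
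- D. Sussillo, M. M. Churchland, M. T. Kaufman, K. V. Shenoy (2015). A neural network that finds a naturalistic solution for the production of muscle activity. *Nat. Neurosci.* 18.
- T. Tottori, T. J. Kobayashi (2024). Resource limitations induce phase transitions in biological information processing. arXiv:2409.14002.
- J. J. Vastola, K. Rajan (2026). A theory of noisy linear recurrent neural network learning dynamics. arXiv:2610.35785.

## A Derivation of the world-model form (Theorem 1)

### A.1 Stationary covariances

The pair $(z,r)$ has drift matrix and noise covariance

$$\mathcal A=\begin{pmatrix}F&BV\\UH&A\end{pmatrix},\qquad \mathcal D=\begin{pmatrix}\Omega&DU^T\\UD^T&UU^T+S\end{pmatrix}\succeq\begin{pmatrix}0&0\\0&S\end{pmatrix}.$$

Its covariance $P$ solves $\mathcal AP+P\mathcal A^T+\mathcal D=0$, and $\Sigma\succ0$ because $S\succ0$. With $\varepsilon=z-Lr$ and $\bar A=A+UHL$,

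$$\begin{aligned}dr&=(\bar Ar+UH\varepsilon)\,dt+U\,d\xi+G\,d\eta,\\ d\varepsilon&=[(F-LUH)\varepsilon+(FL+BV-L\bar A)r]\,dt+(D-LU)\,d\xi+dw-LG\,d\eta .\end{aligned}$$

The covariance of $(\varepsilon,r)$ is $\operatorname{diag}(E,\Sigma)$. Put $M=KK^T-FE-EF^T-\Omega$. The three blocks of the Lyapunov equation in these coordinates are

$$\bar A\Sigma+\Sigma\bar A^T+UU^T+S=0, \tag{A1}$$

$$(FL+BV-L\bar A)\Sigma+(K-LU)U^T=LS, \tag{A2}$$

$$LSL^T+(K-LU)(K-LU)^T=M. \tag{A3}$$

### A.2 Critical networks

Write $J=\frac12\operatorname{tr}(\mathcal CP)$, where $\mathcal C\succeq\operatorname{diag}(0,\lambda I)$ depends on the weights only through $V$. Let $\mathcal Q$ solve $\mathcal A^T\mathcal Q+\mathcal Q\mathcal A+\mathcal C=0$. At fixed $V$,

$$dJ=\operatorname{tr}(\mathcal Q\,d\mathcal A\,P)+\tfrac12\operatorname{tr}(\mathcal Q\,d\mathcal D).$$

The block $\mathcal Q_{rr}$ equals $Q$, and it is positive definite because $\lambda>0$. Put $T=-Q^{-1}\mathcal Q_{rz}$. Since $P_{zr}=L\Sigma$,

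$$\nabla_AJ=(\mathcal QP)_{rr}=Q(I-TL)\Sigma .$$

At a critical point $TL=I$, so there are at most $n$ neurons. Using $P_{zz}=E+L\Sigma L^T$, we then get $(\mathcal QP)_{rz}=-QTE$ and

$$\nabla_UJ=(\mathcal QP)_{rz}H^T+\mathcal Q_{rz}D+QU=Q(U-TK).$$

Hence $U=TK$. Multiplying (A2) on the left by $T$ gives $\bar A=T(FL+BV)-S\Sigma^{-1}$. This is (4), because $\nabla\log p_{\rm ss}=-\Sigma^{-1}r$.

By (3), $QS=\lambda\Sigma$ is symmetric. So $Q$ commutes with $S$, and hence so does $\Sigma$. With $n$ neurons, $T=L^{-1}$ and $K=LU$, and (A3) becomes the stated Riccati equation.

### A.3 Existence of an optimum

**Taking a limit.** Along a minimizing sequence, $\Sigma$ and the second moments of $(z,y)$ are bounded. So $E$, $M$ and $V\Sigma^{1/2}$ are bounded, and $L$ is bounded by (A3). Pass to a subsequence with limits $\Sigma,E,K,M,L$ and $Y=\lim V\Sigma^{1/2}$. Put

$$Z=L\Sigma L^T,\qquad \Phi=Y(L\Sigma^{1/2})^+,\qquad F_c=F+B\Phi,$$

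where $+$ denotes the pseudoinverse. The limiting moments are

$$\mathbb E zz^T=E+Z,\qquad \mathbb E yz^T=\Phi Z,\qquad \mathbb E yy^T=YY^T\succeq\Phi Z\Phi^T .$$

In the limit, the $zz$ block of the Lyapunov equation and (A3) give

$$F_cZ+ZF_c^T+KK^T=M,\qquad LSL^T\preceq M. \tag{A4}$$

**Bounding the activity.** Let $k=\operatorname{rank}Z\le\min(n,N)$, and interpret $M^{-1/2}$ as a pseudoinverse. Let $m_1\ge\dots\ge m_k>0$ be the nonzero eigenvalues of $M^{-1/2}ZM^{-1/2}$. Collect corresponding orthonormal eigenvectors in the columns of $O$.

By (A4), the range of $L$ lies in that of $M$, and $M^{-1/2}LS^{1/2}$ is a contraction. So $m_i$ is at most the $i$th largest eigenvalue of $S^{-1/2}\Sigma S^{-1/2}$. The trace rearrangement inequality gives

$$\operatorname{tr}\Sigma=\operatorname{tr}\big(S\cdot S^{-1/2}\Sigma S^{-1/2}\big)\ge\sum_{i\le k}s_im_i .$$

**Building a network.** Define $S'=\operatorname{diag}(s_1,\dots,s_k)$, $\Sigma'=\operatorname{diag}(s_im_i)$, and

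$$L'=M^{1/2}OS'^{-1/2},\qquad T=S'^{1/2}O^TM^{-1/2},\qquad T_\perp=I-L'T .$$

Direct multiplication gives

$$TL'=I,\qquad L'\Sigma'L'^T=Z,\qquad MT^T=L'S',$$

and therefore $T_\perp Z=0$, $T_\perp MT^T=0$ and $T_\perp MT_\perp^T=M-L'S'L'^T$. Take the network with noise $S'$ and weights

$$U'=TK,\qquad V'=\Phi L',\qquad A'=TF_cL'-S'\Sigma'^{-1}-U'HL' .$$

Multiply the equation in (A4) on the left and right by the pairs $(T,T^T)$, $(T_\perp,T^T)$ and $(T_\perp,T_\perp^T)$. This yields (A1), (A2) and (A3), respectively, for the primed network and the same $E$. Its Lyapunov equation thus has a positive semidefinite solution.

This network is stable. Otherwise $\mathcal A$ would have a left eigenvector $(\zeta_z,\zeta_r)$ whose eigenvalue has nonnegative real part. The Lyapunov equation would force this vector to annihilate $\mathcal D$. Then $\zeta_r=0$, and $\zeta_z$ would be a left eigenvector of $F$ annihilating $\Omega$, contrary to stabilizability.

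The new network has the limiting values of $\mathbb Ezz^T$ and $\mathbb Eyz^T$, with no larger $\mathbb Eyy^T$ and no larger activity. Its loss is therefore at most the infimum. No subnetwork has loss below the infimum, so this one attains it and is critical. ∎

## B Limits of gradient flow (Theorem 2)

For a filter task,

$$\Sigma=\int(\phi\phi^T+\Psi S\Psi^T),\qquad Q=\int(\psi^T\psi+\lambda\Psi^T\Psi),$$

and $J=\frac12\|f_*\|^2-\langle f,f_*\rangle+\frac12\operatorname{tr}[(V^TV+\lambda I)\Sigma]$. Differentiating gives

$$\begin{aligned}\nabla_AJ&=Q\Sigma-\Xi,\qquad \Xi:=\iint\psi(t)^Tf_*(t+t')\,\phi(t')^T\,dt\,dt',\\ \nabla_UJ&=QU-\int\psi^Tf_*=\int\big[\psi^T(f-f_*)+\lambda\Psi^T\phi\big],\\ \nabla_VJ&=V\Sigma-\int f_*\phi^T=\int\big[(f-f_*)\phi^T+\psi S\Psi^T\big].\end{aligned} \tag{B1}$$

**Lemma B.** *Let $\vartheta_j$ be stable $N$-neuron networks with bounded loss and $(1+|\vartheta_j|)\,|\nabla J(\vartheta_j)|\to0$. Along a subsequence, their four responses converge in $L^2$ to those of a critical subnetwork.*

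*Proof.* By (2), the responses are bounded in $L^2$. Pass to a subsequence on which they converge weakly to $\Psi,\phi,\psi,f$, and on which $\Sigma_j\to\Sigma$ and $Q_j\to Q$.

**The weak limit is a network.** Laplace transforms, denoted by hats, converge pointwise for $\operatorname{Re}s>0$. Put $R=\hat\Psi(1)$ and $R_s=(I+(s-1)R)^{-1}$. The resolvent identity passes to the limit and gives

$$\hat\Psi(s)=R_sR,\qquad\hat\phi(s)=R_s\hat\phi(1),\qquad\hat\psi(s)=\hat\psi(1)R_s,$$

$$\hat f(s)=\hat f(1)-(s-1)\hat\psi(1)\hat\phi(s).$$

These identities hold near $s=1$ and extend by analyticity.

Let $\Pi$ be the spectral projection of $R$ for its nonzero eigenvalues, and let $\mathcal V$ be its range. On $\ker\Pi$ the matrix $R$ is nilpotent, so the corresponding parts of $\hat\Psi,\hat\phi,\hat\psi$ are polynomials in $s$. They vanish, since the Laplace transform of an $L^2$ function tends to zero as $s\to+\infty$.

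On $\mathcal V$, put $A_\infty=I-R^{-1}$, $U_\infty=R^{-1}\hat\phi(1)$ and $V_\infty=\hat\psi(1)R^{-1}$. Then

$$\Psi=e^{A_\infty t}\Pi,\qquad\phi=\Psi U_\infty,\qquad\psi=V_\infty\Psi .$$

The difference $\hat f-V_\infty\hat\Psi U_\infty$ is constant and hence zero. The matrix $A_\infty$ is stable because $\Psi\in L^2$.

**It is a subnetwork.** The Hankel operator of $f_*$ is compact. Indeed, Hankel norms are bounded by $L^1$ norms, and continuous compactly supported filters give Hilbert–Schmidt operators. Hence $\Xi_j$ converges to the matrix $\Xi$ formed from the weak limits.

Equations (B1) and (3) now give $Q\Sigma=\Xi$ and $QS=\lambda\Sigma$. The second identity shows that $Q,\Sigma,S$ commute, and that $Q$, $\Sigma$ and $Q\Sigma$ have the same $S$-invariant range. Weak lower semicontinuity gives $\Sigma\succeq\int\Psi S\Psi^T$, whose range is $\mathcal V$. Since $\psi=\psi\Pi$,

$$\mathcal V\subseteq\operatorname{ran}\Sigma=\operatorname{ran}\Xi\subseteq\operatorname{ran}\Pi^T .$$

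The two ends have equal dimension, so these spaces coincide. Thus $\Pi$ is an orthogonal projection and $\mathcal V$ is $S$-invariant.

**Convergence is strong.** Multiply the Lyapunov equation for $\Sigma_j$ by $(I-A_j)^{-1}$ on the left and by its transpose on the right. In the limit,

$$(R-I)\Sigma R^T+R\Sigma(R-I)^T+\hat\phi(1)\hat\phi(1)^T+RSR^T=0 .$$

Every term is supported on $\mathcal V$, where $R$ is invertible. So $\Sigma$ solves the Lyapunov equation of the limiting subnetwork, and equals its covariance. The transposed argument identifies $Q$. Taking traces shows that no norm is lost in the weak limit. Hence $\Psi_j,\phi_j,\psi_j$ converge strongly.

The rightmost expressions for the gradients in (B1) now pass to the limit, so the subnetwork is critical. Finally,

$$\langle V,\nabla_VJ\rangle=\|f\|^2-\langle f,f_*\rangle+\|\psi G\|^2$$

tends to zero along the sequence and vanishes for the limit. So $\|f_j\|\to\|f\|$, and $f_j$ also converges strongly. ∎

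*Proof of Theorem 2.* Along the flow, $\int|\nabla J|^2d\tau\le J(0)$. Hence $|\vartheta(\tau)-\vartheta(0)|\le\sqrt{\tau J(0)}$. Every eigenvalue $\zeta$ of $A$ satisfies

$$\frac1{2|\operatorname{Re}\zeta|}\le\|\Psi\|^2\le\frac{2J(0)}{\lambda s_1}. \tag{B2}$$

The flow therefore neither blows up nor leaves the stable set. If $(1+|\vartheta|)|\nabla J|$ were eventually bounded away from zero, then $|\nabla J|^2$ would exceed a positive multiple of $1/(1+\tau)$, which is not integrable. So Lemma B applies along some $\tau_j\to\infty$. Convergence of the loss follows from (2) and monotonicity. ∎

## C Solution of integration tasks (Theorem 3)

### C.1 Critical networks are symmetric

Take a critical network with $k\ge1$ neurons. Put

$$q(c)=\det(c-A),\qquad a(c)=(c-A)^{-1}u,\qquad \tilde a(c)=(c-A^T)^{-1}v .$$

By (3), $Q=\Sigma$. By (B1),

$$\int\tilde a\,a^Td\nu=\Sigma^2,\qquad\int a\,d\nu=\Sigma v. \tag{C1}$$

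Since $\Sigma^2$ is invertible, the components of $a$ are linearly independent in $L^2(\nu)$, as are those of $\tilde a$. Both are therefore bases of the space of rational functions

$$\mathcal R=\{p/q:\deg p<k\}.$$

Thus $\tilde a=\Gamma a$ for a constant matrix $\Gamma$. Comparing $ca=Aa+u$ with $c\tilde a=A^T\tilde a+v$ gives $v=\Gamma u$ and $\Gamma A=A^T\Gamma$. The function

$$a(c')^T\Gamma a(c)=u^T(c'-A^T)^{-1}(c-A^T)^{-1}v$$

is symmetric in $c,c'$, so $\Gamma$ is symmetric. By (C1), $\Gamma=\Sigma^2(\int aa^Td\nu)^{-1}$ is a product of positive definite matrices. Its eigenvalues $\gamma_i$ are therefore positive.

Put $A_0=\Gamma^{1/2}A\Gamma^{-1/2}$, which is symmetric, and $u_0=\Gamma^{1/2}u$. The networks

$$(\Gamma^{-s}A_0\Gamma^s,\ \Gamma^{-s}u_0,\ \Gamma^su_0),\qquad s\in\mathbb R,$$

all have the same filter, and $s=\frac12$ gives $(A,u,v)$. Let $\phi_0,\Psi_0$ be the responses at $s=0$. In an orthonormal eigenbasis of $\Gamma$, the $s$-dependent part of $2J$ is

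$$2\mu\sum_i\|\phi_{0,i}\|^2\cosh(2s\log\gamma_i)+\mu^2\sum_{i,j}\|\Psi_{0,ij}\|^2\cosh\Big(2s\log\frac{\gamma_i}{\gamma_j}\Big).$$

Each $\phi_{0,i}$ is nonzero, by linear independence. So the derivative at $s=\frac12$ is positive unless $\Gamma=I$. Criticality forces $A=A^T$ and $u=v$.

In an eigenbasis of $A$, we have $a_i=u_i/(c+\theta_i)$ with $\theta_i>0$. Independence forces the $u_i$ to be nonzero and the $\theta_i$ to be distinct. Since $f=\sum u_i^2e^{-\theta_it}$, this proves (a).

### C.2 A kernel identity

By (C1), the components of $e=\Sigma^{-1}a$ form an orthonormal basis of $\mathcal R\subseteq L^2(\nu)$, and $\int e\,d\nu=u$. Thus $g=1-u^Te$ is the component of $1$ orthogonal to $\mathcal R$. Its squared norm is

$$\rho:=\int g^2d\nu=f_*(0)-|u|^2=f_*(0)-f(0).$$

Define the kernel $Z(c,c')=e(c)^T\Sigma e(c')=a(c)^T\Sigma^{-1}a(c')$. Using $ca=Aa+u$ and $A\Sigma+\Sigma A=-uu^T-\mu I$, we find

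$$(c+c')Z(c,c')=u^Te(c)+u^Te(c')-e(c)^T(uu^T+\mu I)e(c').$$

Equivalently, as rational functions,

$$\boxed{\;(c+c')Z(c,c')+\mu\,e(c)^Te(c')+g(c)g(c')=1\;} \tag{C2}$$

This also holds for the empty network, with $Z=0$ and $q=g=1$.

Regard $Z$ as an integral operator on $L^2(\nu)$. It is positive semidefinite with range $\mathcal R$. Integrating (C2) along the diagonal gives

$$2\operatorname{tr}(CZ)+\mu k+\rho=f_*(0). \tag{C3}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal R$. In operator form, (C2) reads

$$\Lambda:=CZ+ZC-1\otimes1+\mu I=\mu(I-\Pi)-g\otimes g .$$

Hence $\Lambda Z=0$, and $\Lambda\succeq0$ exactly when $\rho\le\mu$.

### C.3 Optimality

By (C1), the loss of a critical network satisfies

$$2J=\|f_*\|^2-u^T\Sigma u+\mu\operatorname{tr}\Sigma=\|f_*\|^2-\langle1,Z1\rangle+\mu\operatorname{tr}Z .$$

The identity $\operatorname{tr}(\Lambda Z)=0$ says that $2\operatorname{tr}(CZ^2)=\langle1,Z1\rangle-\mu\operatorname{tr}Z$. Therefore $J=\frac12\|f_*\|^2+\mathcal F(Z)$. Expanding (5) gives, for every trace-class $Z'\succeq0$,

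$$\mathcal F(Z')-\mathcal F(Z)=\operatorname{tr}(\Lambda Z')+\operatorname{tr}\big(C(Z'-Z)^2\big). \tag{C4}$$

**The case $\rho\le\mu$.** Since $C$ is positive and injective, (C4) shows that $Z$ is the unique minimizer of $\mathcal F$. The network is then at least as good as every critical network. By Theorem 2, it is at least as good as every network.

**The case $\rho>\mu$.** Add a disconnected neuron with decay rate $\theta$ and with read-in and readout weights $\sqrt\mu$. By (2), the loss changes by

$$\frac{\mu^2}{\theta}-\mu\int_0^\infty e^{-\theta t}(f_*-f)\,dt=\frac{\mu\,(\mu-\rho+o(1))}{\theta}\qquad(\theta\to\infty).$$

This is negative for large $\theta$, which completes (c).

**Existence.** By Theorem 2, a minimizing sequence can be taken to consist of critical networks. By (C3), their widths are at most $f_*(0)/\mu$. Lemma B, applied to a subsequence of constant width, produces an optimal network.

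**Uniqueness.** Every optimal network is critical and has $\rho\le\mu$, so its operator $Z$ is the minimizer of $\mathcal F$. Integrating $ca=Aa+u$ against $e^T$ gives

$$\Sigma\int c\,ee^Td\nu=A\Sigma+uu^T=-\Sigma A-\mu I .$$

This yields (6). Thus $Z$ determines the network up to the choice of orthonormal basis, which proves (b). ∎

## D Characterization of the cascade (Theorem 4)

### D.1 Inequalities from the imaginary axis

Take a critical network with $k$ neurons. Setting $c=i\omega$ and $c'=-i\omega$ in (C2) gives

$$\mu|e(i\omega)|^2+|g(i\omega)|^2=1\qquad(\omega\in\mathbb R\cup\{\infty\}). \tag{D1}$$

Every $h=p/q$ with $\deg p\le k$ can be written as $h=b^Te+b_0g$ with complex coefficients, where $b_0=0$ if $\deg p<k$. Orthogonality gives $\int|h|^2d\nu=|b|^2+\rho|b_0|^2$. Cauchy–Schwarz and (D1) give $\mu\|h\|_\infty^2\le|b|^2+\mu|b_0|^2$. Consequently,

$$\int|h|^2d\nu\ge\mu\|h\|_\infty^2\qquad\text{if }\deg p<k\text{ or }\rho\ge\mu. \tag{D2}$$

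Optimality supplies an inequality in the other direction.

**Lemma D.** *Let $q_*$ be the characteristic polynomial of the optimal network, and let $k_*=k(\mu)$. For each stable polynomial $q$ with $\deg q\ge k_*$, there is a nonzero $p$ with $\deg p\le k_*$ such that*

$$\int|p/q|^2d\nu\le\mu\|p/q\|_\infty^2 .$$

*The inequality is strict unless $q_*/q$ is constant.*

*Proof.* The function $\chi=q_*/q$ is analytic and bounded in the right half-plane. Choose $\omega\in\mathbb R\cup\{\infty\}$ with $|\chi(i\omega)|=\|\chi\|_\infty$. Using the functions $e,g$ of the optimal network, define

$$h_\omega=\mu\,\overline{e(i\omega)}^{\,T}e+\overline{g(i\omega)}\,g .$$

By (D1) and $\rho\le\mu$,

$$h_\omega(i\omega)=1,\qquad\int|h_\omega|^2d\nu=\mu^2|e(i\omega)|^2+\rho|g(i\omega)|^2\le\mu .$$

Take $p=q_*h_\omega$, so that $p/q=\chi h_\omega$. Then $\|p/q\|_\infty\ge\|\chi\|_\infty$. By the maximum modulus principle, $|\chi(c)|\le\|\chi\|_\infty$ for $c>0$, strictly if $\chi$ is nonconstant. Hence $\int|p/q|^2d\nu\le\mu\|\chi\|_\infty^2$, again strictly if $\chi$ is nonconstant. ∎

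### D.2 Suboptimal critical networks are too small

Suppose a suboptimal critical network has $k\ge k_*$ neurons and characteristic polynomial $q$. Its residual satisfies $\rho>\mu$, so (D2) holds for all $p$ with $\deg p\le k$. Lemma D then forces $q=q_*$.

But $\rho$ is the squared distance in $L^2(\nu)$ from $1$ to $\mathcal R$, which depends only on $q$. The two networks would have the same $\rho$, a contradiction. This proves (c).

### D.3 Locating the phase boundaries

Lemma D gives $\mu_j\le\mu$ for every $j>k_*$. We claim that $\mu_{k_*}>\mu$ whenever $k_*\ge1$.

For the optimal network, the components of $q_*e$ span the polynomials of degree less than $k_*$. So $\mu|q_*(i\omega)e(i\omega)|^2$ is an even, strictly positive polynomial in $\omega$ of degree $2k_*-2$. Factor it as $|\tilde q(i\omega)|^2$, with $\tilde q$ real, stable and of degree $k_*-1$. By (D1) and the maximum modulus principle, $|\tilde q(c)|<|q_*(c)|$ for $c>0$.

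Let $p\ne0$ have degree less than $k_*$, and write $p/q_*=b^Te$. Cauchy–Schwarz gives $\mu\|p/\tilde q\|_\infty^2\le|b|^2$. Therefore

$$\int|p/\tilde q|^2d\nu>\int|p/q_*|^2d\nu=|b|^2\ge\mu\|p/\tilde q\|_\infty^2 .$$

The infimum over $p$ in (7) is attained, because the ratio is continuous on a finite-dimensional sphere. The claim follows, and so

$$k(\mu)=\max\{j\ge0:\mu_j>\mu\}. \tag{D3}$$

### D.4 Each transition adds one time scale

Let $Z,Z'$ be the minimizers at noise levels $\mu,\mu'$, and put $\Delta=Z'-Z$. Adding (C4) at the two levels gives

$$2\operatorname{tr}(C\Delta^2)\le(\mu-\mu')\operatorname{tr}\Delta .$$

Comparison with the empty network gives $\operatorname{tr}Z\le\|f_*\|^2/\mu$. The ranks are locally bounded by (C3), and

$$|\operatorname{tr}(C\Delta)|^2\le c_{\max}\operatorname{rank}(\Delta)\operatorname{tr}(C\Delta^2).$$

Thus $\operatorname{tr}(CZ)$ is continuous in $\mu$. By (C3), so is

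$$m(\mu):=k(\mu)+\rho(\mu)/\mu\ \in\ [k(\mu),\,k(\mu)+1],$$

where $\rho(\mu)$ is the residual of the optimal network.

Fix a finite $j$ with $1\le j\le n$. Then $0<\mu_j\le f_*(0)$, the upper bound following from $p=q$ in (7). For $\mu<\mu_j$, (D3) gives $m(\mu)\ge j$. By continuity, $m(\mu_j)\ge j$, so $k(\mu_j)\ge j-1$.

To get equality we need the thresholds to be nonincreasing. Suppose a stable $q$ of degree $k\ge1$ has inner infimum $\delta>0$ in (7). Let $e$ be a real orthonormal basis of $\{p/q:\deg p<k\}$ in $L^2(\nu)$. Testing on $\overline{e(i\omega)}^{\,T}e$ gives $\delta|e(i\omega)|^2\le1$. The factorization argument of D.3, with $\delta$ in place of $\mu$, then gives $\mu_k>\delta$. Hence $\mu_k\ge\mu_{k+1}$.

Now (D3) gives $k(\mu_j)\le j-1$. Together with $m(\mu_j)\ge j$, this yields

$$k(\mu_j)=j-1,\qquad\rho(\mu_j)=\mu_j. \tag{D4}$$

In particular, the positive thresholds are distinct. This proves (a).

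For (b), suppose $A$ stayed bounded along a sequence $\mu\uparrow\mu_k$. We have $|u|^2\le f_*(0)$, and the estimate in (B2) gives a uniform stability margin. A subsequence would converge to a critical $k$-neuron network at level $\mu_k$. This contradicts (c) and (D4). Since $A$ is symmetric, its fastest decay rate must diverge. ∎

*Proof of Corollary 5.* The first assertion is Theorem 4(c). By Theorem 2 and Lemma B, the infimum over $k(\mu)-1$ neurons is attained by a critical network of at most that width. It exceeds the optimal loss, by uniqueness.

Every suboptimal critical network has at most $k(\mu)-1$ neurons, so its loss is at least this infimum. If gradient flow falls below the infimum, the limit in Theorem 2 must therefore be optimal. ∎

## E Derivation of the dimension law (Theorem 6)

**Upper bound on the thresholds.** Given $\theta_1,\dots,\theta_k>0$, put $q_0(c)=\prod(c+\theta_j)$ and $b(c)=q_0(-c)/q_0(c)$. For any stable $q$ of degree $k$, test (7) with $h(c)=q_0(-c)/q(c)$. On the imaginary axis, $|h|=|q_0/q|$. For $c>0$, the maximum modulus principle gives

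$$|h(c)|=|b(c)|\,|q_0(c)/q(c)|\le|b(c)|\,\|h\|_\infty .$$

So $\mu_{k+1}\le\beta_k$.

**Lower bound on the thresholds.** Take the optimal network at $\mu=\mu_{k+1}$. By (D4), it has $k$ neurons and $\rho=\mu$. Its characteristic polynomial $q$ has negative real roots. Put $b(c)=q(-c)/q(c)$ and $w=(\sqrt\mu\,e,\,g)$.

By (C2), $w(c)^Tw(-c)=1$. The vector $b(c)w(-c)$ is analytic and bounded in the right half-plane, and has norm one on the imaginary axis by (D1). Its norm is therefore at most one for $c>0$. Cauchy–Schwarz gives $|b(c)|\le|w(c)|$, and so

$$\beta_k\le\int|w|^2d\nu=\mu k+\rho=(k+1)\mu_{k+1}.$$

**Power laws.** Substitute $c=e^{-x}$ and $\theta_j=e^{-x_j}$. Up to constant factors, the integral defining $\beta_k$ is

$$I=\int_0^\infty\exp\Big(-\alpha x-\sum_j\varphi(x-x_j)\Big)dx,\qquad\varphi(x)=-2\log|\tanh(x/2)| .$$

The series $\varphi(x)=4\sum_{l\text{ odd}}e^{-l|x|}/l$ shows that $\int_{\mathbb R}\varphi=\pi^2$.

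For a lower bound, apply Jensen's inequality on $[0,X]$:

$$I\ge X\exp\big(-\alpha X/2-\pi^2k/X\big).$$

The choice $X=\pi\sqrt{2k/\alpha}$ gives $I\ge Xe^{-\pi\sqrt{2\alpha k}}$.

For an upper bound, fix $\epsilon\in(0,1)$. Choose $h>0$ so that $\varphi_h=\min(\varphi,h)\mathbf 1_{[-h,h]}$ has integral at least $(1-\epsilon)\pi^2$. Put $d=\pi\sqrt{2\alpha k}-\alpha h$. The density $(d-\alpha y)_+/\pi^2$ on $[-h,\infty)$ has total mass $k$. Place $x_j$ where its cumulative mass first equals $j$.

An interval of mass $m$ contains at least $m-1$ of these points. The superlevel sets of $\varphi_h$ are intervals. Integrating over levels, and then using that $\varphi_h$ is even, gives for $x\ge0$

$$\sum_j\varphi(x-x_j)\ge\int\varphi_h(x-y)\frac{(d-\alpha y)_+}{\pi^2}\,dy-h\ge(1-\epsilon)(d-\alpha x)-h .$$

Hence $I\le e^{h-(1-\epsilon)d}/(\epsilon\alpha)$.

Since $\epsilon$ is arbitrary, $\log(1/\beta_k)\sim\pi\sqrt{2\alpha k}$. The same asymptotics hold for $\log(1/\mu_k)$, and Theorem 4(a) gives the formula for $k(\mu)$. ∎

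## F Comparison with normal networks (Theorem 7)

**Lower bound.** For any network, $f(t+t')=\psi(t)\phi(t')$. So

$$\|\mathcal H_f\|_1\le\|\psi\|\,\|\phi\|\le\tfrac12(\|\psi\|^2+\|\phi\|^2),$$

and (2) gives $J\ge J_{\rm cvx}(\mu)$.

**Decomposition into damped oscillations.** Let $f$ be the filter of a finite stable network. The singular value decomposition of $\mathcal H_f$ is a finite sum

$$f(t+t')=\sum_j\psi_j(t)\phi_j(t')^T,\qquad\sum_j\|\psi_j\|\,\|\phi_j\|=\|\mathcal H_f\|_1 .$$

Let $s=\theta+i\omega$ with $\theta>0$, and let primes on Laplace transforms denote derivatives. Since $\int_0^tt'(t-t')\,dt'=t^3/6$,

$$\int_0^\infty t^3f(t)e^{-st}dt=6\sum_j\hat\psi_j'(s)\,\hat\phi_j'(s)^T .$$

Invert the Fourier transform in $\omega$, multiply by $4\theta^2e^{-\theta t}$, and integrate over $\theta\in[\delta,1/\delta]$. This gives

$$f_\delta(t):=f(t)\int_\delta^{1/\delta}4\theta^2t^3e^{-2\theta t}d\theta=\frac{12}\pi\sum_j\int_\delta^{1/\delta}\!\!\int_{\mathbb R}\theta^2\,\hat\psi_j'(s)\hat\phi_j'(s)^Te^{-\bar st}\,d\omega\,d\theta .$$

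The scalar factor multiplying $f(t)$ increases to one as $\delta\to0$. So $f_\delta\to f$ in $L^2$.

By Plancherel's theorem,

$$\int_0^\infty\!\!\int_{\mathbb R}\theta\,|\hat\psi_j'(s)|^2\,d\omega\,d\theta=\frac\pi2\|\psi_j\|^2,$$

and likewise for $\phi_j$. Normalizing the vectors and applying Cauchy–Schwarz, we obtain

$$f_\delta(t)=\int\operatorname{Re}\big(b_1b_2^Te^{-\bar st}\big)\,dm,\qquad\int\frac{dm}{2\theta}\le3\|\mathcal H_f\|_1 .$$

Here $m$ is a finite positive measure on triples $(s,b_1,b_2)$, with $b_1,b_2$ complex unit vectors.

**Sampling a network.** Fix $a>0$ and draw a Poisson process with intensity $m/a$. For each of its points, add two neurons, viewed as one complex variable $\zeta$. Give them drift $-\bar s\zeta$, input $\sqrt a\,b_2^Tdx$, and output $\sqrt a\operatorname{Re}(b_1\zeta)$. The resulting network is finite, stable and normal.

Each pair contributes $a/(2\theta)$ to each of $\|\phi\|^2$ and $\|\psi\|^2$, and contributes $1/\theta$ to $\|\Psi\|^2$. Its filter has squared norm at most $a^2/(2\theta)$. The total filter has mean $f_\delta$. The mean and variance formulas for Poisson sums give

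$$2\,\mathbb EJ\le\|f_\delta-f_*\|^2+\Big(a+2\mu+\frac{2\mu^2}a\Big)\int\frac{dm}{2\theta}.$$

Choose $a=\sqrt2\,\mu$. Some realization then satisfies

$$J\le\tfrac12\|f_\delta-f_*\|^2+3(1+\sqrt2)\,\mu\,\|\mathcal H_f\|_1 .$$

Letting $\delta\to0$ and taking the infimum over $f$ proves the bound on $J_{\rm normal}$. The last inequality of the theorem holds because $3(1+\sqrt2)<7.25$. ∎
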